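# Satisficing measures for pools of independent risky positions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown and Sim showed that the CVaR measure is the largest law-invariant, quasi-concave satisficing measure that never overstates the probability of meeting a target. We determine, up to a universal constant, how far this bound can be improved when diversification has to be rewarded only between independent positions. We work with bounded positions on an atomless probability space. Our construction assigns to a position the smallest Kelly fraction of a limited-liability claim on it, taken over all levels of capital. This *Kelly measure* lies between the CVaR measure and the success probability, and it is quasi-concave on independent pairs. It can be arbitrarily close to one while the CVaR measure is arbitrarily close to zero. Conversely, no law-invariant satisficing measure that is quasi-concave on independent pairs and bounded by the success probability improves its bound on the failure probability by more than a factor of 32, at any position. No measure in this class has the same property with a factor below 5/4. If quasi-concavity is required on all uncorrelated pairs, the CVaR measure is optimal again.

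**Keywords:** satisficing, diversification, independent risks, Kelly criterion, value-at-risk, conditional value-at-risk.

## 1 Introduction

An investor who satisfices in the sense of Simon [13] cares about reaching an aspiration level, and the probability of reaching it is her most direct criterion. This criterion can penalize diversification. Brown and Sim [1] therefore introduced quasi-concave satisficing measures and identified what quasi-concavity costs. By their Theorem 3, a law-invariant, quasi-concave measure that is bounded by the success probability is also bounded by the *CVaR measure*, which may be much smaller.

Quasi-concavity applies to every pair of positions, however they depend on each other. The example in [1] against the success probability, for instance, combines a position with a shift of its own negative. An insurer writing unrelated policies needs less: a pool of *independent* acceptable positions should be acceptable. This paper asks how close to the success probability a measure with that property can be.

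The best general bounds that we know of remain those given by CVaR. The complement of the CVaR measure has been studied as the buffered probability of exceedance; see Mafusalov and Uryasev [11]. CVaR is the smallest law-invariant convex risk measure above value-at-risk (Föllmer and Schied [4]). It is still the smallest when convexity is weakened to consistency with second-order stochastic dominance (Castagnoli et al. [2]). For independent risks, value-at-risk itself rewards diversification within certain distributional families (Ibragimov [7]) or far in the tail (Daníelsson et al. [3]), but not in general.

Axioms restricted to independent pairs have also been studied. He, Liu and Wang [6] relate diversification on independent pairs to risk aversion, and [8] treats identically distributed risks. Mu et al. [12] characterize monotone statistics that are additive over independent sums, and they consider a subadditive extension. To our knowledge, this literature does not determine how closely such a criterion can bound the success probability.

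Our contributions, all for bounded positions on an atomless space, are the following.

1. We construct an explicit, scale-invariant satisficing measure that lies between the CVaR measure and the success probability and is quasi-concave on independent pairs. For every $\varepsilon<1/4$, there are positions with failure probability $\varepsilon$ that it rates at $1-4\varepsilon$ or more, while the CVaR measure rates them arbitrarily close to zero.

2. We prove a matching lower bound. Among law-invariant measures that are quasi-concave on independent pairs and bounded by the success probability, ours gives the best failure bound to within a factor of 32, at all positions simultaneously. A factor of at least $5/4$ is unavoidable. We do not determine the best constant.

3. We show that independence cannot be replaced by zero correlation. The conclusion of Brown and Sim's theorem already follows from quasi-concavity on uncorrelated pairs.

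We name the measure after Kelly [9], whose growth-optimal fraction defines it. Logarithmic growth has been used to quantify risk before, notably by Foster and Hart [5]. Our lower bound passes through a quantitative form of the truncated-mean criterion of Kesten and Maller [10] for a random walk to tend to $+\infty$ in probability.

Section 2 defines the measure and gives examples. Section 3 states the diversification theorem and the lower bounds. Section 4 applies them to portfolios and capital requirements. The main proofs are in the appendix.

## 2 Defining pooling satisficing measures

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless and let $\mathcal X=L^\infty(\Omega,\mathcal F,\mathbb P)$. Inequalities between random variables hold almost surely. A position $X\in\mathcal X$ is a payoff net of the aspiration level, so it fails when $X<0$.

Following [1], a *satisficing measure* is a nondecreasing map $\rho:\mathcal X\to[0,1]$ such that $\rho(X)=1$ if $X\ge0$, $\rho(X)=0$ if $X<0$, and $\rho(X+a)\to\rho(X)$ as $a\downarrow0$. The last property is called gain continuity. The measure is *law-invariant* if it depends only on the distribution of $X$. It is *scale-invariant* if $\rho(aX)=\rho(X)$ for all $a>0$.

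**Definition 1.** A law-invariant satisficing measure $\rho$ is a *pooling satisficing measure* (PSM) if
$$\rho(\lambda X+(1-\lambda)Y)\ge\min\{\rho(X),\rho(Y)\}\tag{1}$$
for all $\lambda\in[0,1]$ and all independent $X,Y\in\mathcal X$. A satisficing measure is *safe* if $\rho(X)\le\mathbb P\{X\ge0\}$ for all $X$.

For a safe measure, $1-\rho(X)$ is an upper bound on the failure probability. Our benchmark is the CVaR measure of [1],
$$\rho_{\rm CVaR}(X)=\sup\{1-\alpha:{\rm CVaR}_\alpha(X)\le0\},\qquad {\rm CVaR}_\alpha(X)=\min_{\nu}\Big\{\nu+\tfrac1\alpha E(-\nu-X)^+\Big\},$$
where $\alpha\in(0,1]$ and $\sup\emptyset=0$. It is safe and satisfies (1) for all pairs. When $\mathbb P\{X<0\}>0$, it equals $\sup_{a\ge0}E\min\{aX,1\}$ [1, Section 3.4]. In particular,
$$\rho_{\rm CVaR}(X)=E(X)\quad\text{if }X\in\{1\}\cup(-\infty,0)\text{ and }E(X)\ge0.\tag{2}$$

### 2.1 The Kelly measure

For a bounded return $R\ge-1$, let ${\rm Kelly}(R)$ be the largest maximizer of $E\log(1+fR)$ over $f\in[0,1]$. If a firm holds the position $X$ with capital $g$, its shareholders have limited liability and earn the return $\max\{X/g,-1\}$.

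**Definition 2.** The *Kelly measure* is
$$\rho_K(X)=\inf_{g>0}\ {\rm Kelly}\big(\max\{X/g,-1\}\big).$$

Thus $\rho_K(X)\ge\beta$ means that a growth-optimal investor puts at least the fraction $\beta$ of her wealth into the firm, however the firm is capitalized.

Throughout, $\alpha\in(0,1)$, $\beta=1-\alpha$ and $k=\beta/\alpha$. For $t>0$, define the continuous, nondecreasing function
$$\varphi_t(x)=\begin{cases}\dfrac{x}{t+x},&x\ge-\beta t,\\[2mm]-k,&x\le-\beta t.\end{cases}$$
We write $\varphi=\varphi_1$, so that $\varphi_t(x)=\varphi(x/t)$. By concavity, ${\rm Kelly}(R)\ge\beta$ if and only if $E[R/(1+\beta R)]\ge0$. Taking $g=\beta t$ gives
$$\rho_K(X)\ge\beta\quad\Longleftrightarrow\quad E\varphi_t(X)\ge0\ \text{ for all }t>0.\tag{3}$$

**Theorem 1.** *The Kelly measure is a law-invariant, scale-invariant satisficing measure, and for all $X\in\mathcal X$,*
$$\rho_{\rm CVaR}(X)\le\rho_K(X)\le\mathbb P\{X\ge0\}.$$

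*Proof.* See Appendix. □

The next result helps in evaluating the measure. Write $A(r)=E\max\{-r,\min\{X,r\}\}$ for the truncated mean of $X$.

**Proposition 1.**

(a) *If $X$ takes finitely many values, some of them negative, then the infimum in Definition 2 is attained at some $g>0$ with $\mathbb P\{X=-g\}>0$.*

(b) *If $L>2$ and $A(r)\ge L\,r\,\mathbb P\{X\le-r\}$ for all $r>0$, then $1-\rho_K(X)\le4/(L+2)$.*

*Proof.* See Appendix. □

### 2.2 Examples

**Example 1. (Three outcomes):** Let $X$ equal $1,-\frac12,-2$ with probabilities $\frac23,\frac7{30},\frac1{10}$. The Kelly fraction is $\frac12$ at both $g=\frac12$ and $g=2$. By (2) and Proposition 1(a),
$$\rho_{\rm CVaR}(X)=\tfrac7{20},\qquad\rho_K(X)=\tfrac12,\qquad\mathbb P\{X\ge0\}=\tfrac23 .$$

**Example 2. (Capped power-law losses):** Fix $\eta\in(0,\frac12)$ and $M>1$, and put $\varepsilon=\eta/(1+2\eta)$. Every $\varepsilon\in(0,\frac14)$ arises in this way. Let $X=1$ with probability $1-\varepsilon$. Otherwise let $X\in[-M,-1]$, with
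$$\mathbb P\{X\le-r\}=\varepsilon r^{-1-\eta},\qquad1\le r\le M.$$
Integrating the tails gives $A(r)=(\varepsilon/\eta)r$ for $r\le1$, and $A(r)=(\varepsilon/\eta)\min\{r,M\}^{-\eta}$ for $r\ge1$. Hence Proposition 1(b) applies with $L=1/\eta$. Together with (2), it yields
$$\rho_K(X)\ge1-4\varepsilon,\qquad\rho_{\rm CVaR}(X)=E(X)\le M^{-\eta}.$$
As $M$ grows, every safe, law-invariant, quasi-concave measure rates $X$ near zero. The failure bound from the Kelly measure stays within a factor of four of the true failure probability.

**Example 3. (Symmetry):** Let $\rho_{\rm sym}(X)=1$ if $X\ge0$. Otherwise, let $\rho_{\rm sym}(X)=\frac12$ if $X$ dominates $-X$ in the first-order stochastic sense, and let it be $0$ if not. Both positive upper level sets are preserved by increasing $X$, by uniform limits, by positive scaling and by independent sums. Dominance also implies $\mathbb P\{X<0\}\le\mathbb P\{X>0\}$. Thus $\rho_{\rm sym}$ is a safe PSM.

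## 3 Diversification and its limits

### 3.1 The Kelly measure rewards pooling

Our main result holds with no loss of constants.

**Theorem 2.** *If $X,Y\in\mathcal X$ are independent, then*
$$\rho_K(X+Y)\ge\min\{\rho_K(X),\rho_K(Y)\}.$$
*Hence $\rho_K$ is a safe PSM.*

*Proof.* See Appendix. □

The proof is guided by an identity. Wherever none of the three functions is truncated,
$$\varphi(x+y)=\varphi_{1+y}(x)+\varphi_{1+x}(y).$$
Each position is tested with the other counted as part of the capital, and independence allows us to apply (3) conditionally. Truncation breaks this identity, most seriously when both positions suffer large losses. We reduce to positions with a single possible gain and show that the other outcomes make up the deficit.

### 3.2 A lower bound for every PSM

Let $S_n$ be the sum of $n$ independent copies of $X$, and define
$$\delta(X)=\sup_{n\ge1}\mathbb P\{S_n<0\}.$$

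**Theorem 3.** *For every $X\in\mathcal X$,*
$$\delta(X)\le1-\rho_K(X)\le32\,\delta(X).$$
*Consequently, every safe PSM $\rho$ satisfies*
$$1-\rho(X)\ge\frac{1-\rho_K(X)}{32}\qquad\text{for all }X\in\mathcal X.$$

*Proof.* See Appendix. □

The competing measure $\rho$ need not be scale-invariant, and it may be chosen with $X$ in mind. Some constant factor is necessary, because safe PSMs have no largest element.

**Theorem 4.** *Suppose that $\rho^*$ is a safe PSM and that $1-\rho^*\le C(1-\rho)$ on $\mathcal X$ for every safe PSM $\rho$. Then $C\ge5/4$.*

*Proof.* See Appendix. □

### 3.3 Uncorrelated positions

The improvement over the CVaR measure disappears if (1) is required for all uncorrelated pairs.

**Theorem 5.** *Let $\rho$ be a safe, law-invariant satisficing measure on $\mathcal X$ that satisfies (1) whenever ${\rm Cov}(X,Y)=0$. Then $\rho\le\rho_{\rm CVaR}$.*

*Proof.* See Appendix. □

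## 4 Portfolios and capital requirements using PSMs

Theorems 1–3 certify a pool from separate assessments of its members.

**Corollary 1.** *For independent $X_1,\dots,X_m\in\mathcal X$ and weights $w_i\ge0$,*
$$\mathbb P\Big\{\sum_iw_iX_i<0\Big\}\le1-\min_i\rho_K(X_i)\le32\max_i\delta(X_i).$$

For instance, every long-only portfolio of independent positions from Example 2 with a common $\varepsilon$ fails with probability at most $4\varepsilon$, whatever their number, weights and caps. Two portfolios of the same assets are usually dependent, so we do not claim that maximizing $\rho_K$ over the weights is a convex problem.

The duality in [1] turns our results into statements about risk measures, that is, nonincreasing maps $\mu:\mathcal X\to\mathbb R$ with $\mu(X+c)=\mu(X)-c$. Put
$${\rm VaR}_\alpha(X)=\min\{c:\mathbb P\{X+c<0\}\le\alpha\},\qquad K_\alpha(X)=\min\{c:\rho_K(X+c)\ge1-\alpha\}.$$
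The second minimum is attained by gain continuity.

**Corollary 2.** *The map $K_\alpha$ is a law-invariant, positively homogeneous risk measure on $\mathcal X$. It is subadditive on independent pairs, and*
$${\rm VaR}_\alpha\le K_\alpha\le{\rm CVaR}_\alpha.$$
*If $\alpha<1/32$, then every law-invariant risk measure $\mu\ge{\rm VaR}_\alpha$ that is convex on independent pairs satisfies $\mu\ge K_{32\alpha}$.*

*Proof.* Subadditivity is Theorem 2 applied to $X+K_\alpha(X)$ and $Y+K_\alpha(Y)$. The other properties of $K_\alpha$ follow from Theorem 1. For the last claim, let $S_n$ be a sum of independent copies of $X+\mu(X)$. Induction gives $\mu(S_n/n)\le0$, so $\mathbb P\{S_n<0\}\le\alpha$. Theorem 3 now gives $\rho_K(X+\mu(X))\ge1-32\alpha$. □

## Appendix: Proofs

For fixed $\alpha$, let $\mathcal A$ denote the set of positions, or of their laws, that satisfy (3). This set is preserved by increasing a position, by positive scaling, by uniform limits and by finite mixtures of laws. Letting $t\downarrow0$ in (3) shows that
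$$\mathbb P\{X>0\}\ge k\,\mathbb P\{X<0\}\qquad\text{for }X\in\mathcal A.\tag{4}$$
We also use the identity
$$\varphi_t(x)+k=\frac{x+\beta t}{\alpha(t+x)}\qquad\text{for }x\ge-\beta t.\tag{5}$$

### Theorem 1

*Proof.* Law invariance is immediate. The closure properties of $\mathcal A$ give monotonicity, scale invariance and gain continuity. A nonnegative position belongs to $\mathcal A$ for every $\alpha$, so its value is one. By (4), $X\in\mathcal A$ implies $\mathbb P\{X<0\}\le\alpha$. Thus $\rho_K$ is safe, and in particular it vanishes on negative positions.

It remains to show that ${\rm CVaR}_\alpha(X)\le0$ implies $X\in\mathcal A$. We may assume $\mathbb P\{X<0\}>0$. A minimizer $\nu$ in the definition of CVaR is then negative, and $c=-\nu$ satisfies $E\min\{X,c\}\ge\beta c$.

The function $\varphi_t$ is constant to the left of $-\beta t$, and concave and increasing to the right. Comparing it with its chord over $[-\beta t,c]$ gives
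$$\varphi_t(x)\ge\frac{\min\{x,c\}-\beta c}{\alpha(t+c)}\qquad\text{for all }x.$$
Taking expectations proves $E\varphi_t(X)\ge0$. □

### Proposition 1

*Proof.* (a) Put $H(t)=tE\varphi_t(X)$. The term $t\varphi_t(x)$ equals $-kt$ when $t\le-x/\beta$. Otherwise it equals $x-x^2/(t+x)$, which is concave and nondecreasing in $t$.

Call $g/\beta$ a breakpoint when $-g$ is a negative value of $X$. Then $H$ is continuous, with $H(0+)=0$. It is concave up to the first breakpoint and between consecutive breakpoints, and it is nondecreasing after the last one. Hence
$$X\in\mathcal A\iff E\varphi_{g/\beta}(X)\ge0\ \text{ for each negative value }-g\text{ of }X.\tag{6}$$
The inequality on the right says that ${\rm Kelly}(\max\{X/g,-1\})\ge\beta$. Since $\beta$ is arbitrary, (a) follows.

(b) Set $\alpha=4/(L+2)$, so that $L=2(1+\beta)/\alpha$. The hypothesis is scale-invariant, so it suffices to prove $E\varphi(X)\ge0$. Write $x^-=\max\{-x,0\}$. Integrating the hypothesis against $2(1+r)^{-3}\,dr$ gives
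$$E\left[\frac{X}{1+|X|}-L\Big(\frac{X^-}{1+X^-}\Big)^2\right]\ge0.$$
We check that the integrand is at most $\varphi(X)$. The two agree for $x\ge0$. For $x=-\ell$ with $0<\ell\le\beta$,
$$\frac{\ell}{1-\ell}-\frac{\ell}{1+\ell}=\frac{2(1+\ell)}{1-\ell}\Big(\frac{\ell}{1+\ell}\Big)^2\le L\Big(\frac{\ell}{1+\ell}\Big)^2 .$$
For $\ell\ge\beta$, the integrand decreases in $\ell$ while $\varphi(-\ell)$ is constant. □

### Theorem 2

We use three lemmas.

**Lemma 1.** *Every finitely supported law in $\mathcal A$ is a finite mixture of finitely supported laws in $\mathcal A$, each of which has exactly one atom in $[0,\infty)$.*

*Proof.* The laws in $\mathcal A$ carried by a given finite set form a compact convex set, so it suffices to treat an extreme point. Suppose that this point has $j$ negative atoms and $i$ nonnegative atoms. It lies in the relative interior of the simplex of laws on its own support, which has dimension $i+j-1$.

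By (6), membership in $\mathcal A$ within this simplex is decided by $j$ linear inequalities. If $i+j-1>j$, some nonzero direction in the simplex leaves all $j$ linear forms unchanged, contradicting extremality. So $i\le1$, and (4) excludes $i=0$. □

**Lemma 2.** *Let $X\in\mathcal A$ with $X\le x_0$, where $x_0>0$, and put $p=\mathbb P\{X\le-\beta\}$. For every $y>-\beta$,*
$$E\varphi(X+y)\ge E[\varphi_{1+X}(y);\,X>-\beta]+\frac{p\,y^2}{(1+y)(1+y+x_0)}.$$

*Proof.* For $y=0$ this is (3). For $y\ne0$, define the positive numbers
$$b=1+y,\quad c=1+\frac y\beta,\quad\lambda=\frac{y^2}{b(b+x_0)},\quad u=\frac{\beta c(c+x_0)}{b(b+x_0)},\quad v=\frac{\alpha(1+x_0)}{b(b+x_0)}.$$
Note that $c-b=y/k$. Comparing residues at the three distinct poles gives
$$\frac u{c+x}+\frac v{1+x}-\frac1{b+x}=\frac\lambda k\cdot\frac{x(x-x_0)}{(c+x)(1+x)(b+x)}.\tag{7}$$
Multiplying by $x$ and letting $x\to\infty$ gives $k(u+v)=k+\lambda$.

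We claim that for all $x\le x_0$,
$$\varphi(x+y)-\varphi_{1+x}(y)\mathbf 1_{\{x>-\beta\}}-\lambda\mathbf 1_{\{x\le-\beta\}}\ \ge\ u\varphi_c(x)+v\varphi(x).\tag{8}$$
By (3), the right side has nonnegative expectation at $x=X$, so (8) proves the lemma. Since $\beta c=\beta+y$, both $\varphi(x+y)$ and $\varphi_c(x)$ equal $-k$ exactly when $x+y\le-\beta$. There are four cases.

*Case 1: $x>-\beta$ and $x+y\ge-\beta$.* Here $y\ge-\beta(1+x)$. This follows from $y>-\beta$ if $x\ge0$, and from $y\ge-\beta-x$ if $x<0$. The left side of (8) is therefore $x/(b+x)$. By (7), it exceeds the right side by
$$\frac\lambda k\cdot\frac{x^2(x_0-x)}{(c+x)(1+x)(b+x)}\ge0.$$

*Case 2: $x>-\beta$ and $x+y<-\beta$.* Then $y<0$ and $x<x^*$, where $x^*=-\beta-y\in(-\beta,0)$. On $(-\beta,x^*]$ we have $\varphi(x+y)=\varphi_c(x)=-k$. So on this interval the left side of (8) is nonincreasing in $x$ and the right side is nondecreasing. Case 1 gives (8) at $x^*$, and hence at $x$.

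*Case 3: $x\le-\beta$ and $x+y\le-\beta$.* Both sides equal $-k-\lambda$.

*Case 4: $x\le-\beta$ and $x+y>-\beta$.* By (5), the left side minus the right side is
$$\frac{\beta+x+y}{\alpha}\Big(\frac1{b+x}-\frac u{c+x}\Big).$$
Here $y>0$, so $\beta c<b<c$. Thus $u\le\frac{c+x_0}{b+x_0}\le\frac{c+x}{b+x}$, and the difference is nonnegative. □

**Lemma 3.** *Let $Y\in\mathcal A$ take values in $\{y_0\}\cup(-\infty,0)$, where $y_0>0$, and put $q=\mathbb P\{Y\le-\beta\}$. For $x>-\beta$, define*
$$\Delta(x)=E[\varphi_{1+x}(Y);\,Y>-\beta]+E[\varphi(x+Y);\,Y\le-\beta].$$
*Then $\Delta(x)\ge0$. Moreover, for $x>0$,*
$$k\,\frac{1+x}{x}\,\Delta(x)\ge kq-E\Big[\frac{Y^2}{(1+Y)(1+Y+x)};\,Y>-\beta\Big].\tag{9}$$

*Proof.* We first check that $\varphi(x+y)\ge\varphi_{1+x}(y)$ for $y\le-\beta$. This is clear when the right side is $-k$. Otherwise $-\beta(1+x)<y\le-\beta$, which forces $x>0$ and
$$x+y-\frac y{1+x}=\frac{x(1+x+y)}{1+x}>0.$$
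Monotonicity of $\varphi$ then gives the inequality. Hence $\Delta(x)\ge E\varphi_{1+x}(Y)\ge0$.

Now let $x>0$, and put
$$a=1+x,\qquad c=1+\frac x\beta,\qquad\lambda=\frac x{a+y_0},\qquad u=\frac{c+y_0}{a+y_0}=1+\frac\lambda k.$$
For $y\le-\beta$ we have
$$\varphi(x+y)-u\varphi_c(y)\ge\lambda.\tag{10}$$
Indeed, equality holds if $x+y\le-\beta$. Otherwise, by (5), the excess is $\frac{\beta+x+y}{\alpha}\big(\frac1{a+y}-\frac u{c+y}\big)$. This is nonnegative because $c>a$ and $y<y_0$.

For a value $y>-\beta$ of $Y$, we have $y(y_0-y)\le0$. Since $c>1$,
$$\varphi_a(y)-u\varphi_c(y)=\frac\lambda k\cdot\frac{y(y_0-y)}{(a+y)(c+y)}\ge\frac\lambda k\cdot\frac{y(y_0-y)}{(a+y)(1+y)}.\tag{11}$$
Integrate (10) and (11) against the law of $Y$, use $E\varphi_c(Y)\ge0$, and multiply by $ka/x$. With $\theta=a/(a+y_0)$, the result is
$$\frac{ka}x\Delta(x)\ge\theta kq+\theta E\Big[\frac{Y(y_0-Y)}{(a+Y)(1+Y)};\,Y>-\beta\Big].$$
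Since $\theta(y_0-y)+y=(1-\theta)(a+y)$, it follows that
$$\frac{ka}x\Delta(x)+E\Big[\frac{Y^2}{(a+Y)(1+Y)};\,Y>-\beta\Big]\ge\theta kq+(1-\theta)E\Big[\frac Y{1+Y};\,Y>-\beta\Big].$$
The last expectation equals $E\varphi(Y)+kq$, which is at least $kq$. This proves (9). □

*Proof of Theorem 2.* Fix $\alpha$ and independent $X,Y\in\mathcal A$. We must show that $X+Y\in\mathcal A$. By scaling, it suffices to show $E\varphi(X+Y)\ge0$.

Rounding $X$ and $Y$ upward to a grid preserves independence and membership in $\mathcal A$. As $\varphi$ is Lipschitz, we may assume that both are finitely supported. The expectation is bilinear in the two laws, so by Lemma 1 we may also assume that each has exactly one nonnegative atom. Call these atoms $x_0$ and $y_0$. If one of them is zero, that position vanishes by (4), and there is nothing to prove. So let $x_0,y_0>0$, and take $p$, $q$ and $\Delta$ as in the lemmas.

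For $y\le-\beta$,
$$E\varphi(X+y)=E[\varphi(X+y);\,X>-\beta]-kp.$$
For $y>-\beta$, use Lemma 2. Integrating over the law of $Y$ gives
$$E\varphi(X+Y)\ge E[\Delta(X);\,X>-\beta]-p\Big(kq-E\Big[\frac{Y^2}{(1+Y)(1+Y+x_0)};\,Y>-\beta\Big]\Big).\tag{12}$$
Let $\pi=\mathbb P\{X=x_0\}$. Since $x_0$ is the only nonnegative value of $X$,
$$0\le E\varphi(X)\le\frac{\pi x_0}{1+x_0}-kp.$$
Because $\Delta\ge0$, we obtain
$$E[\Delta(X);\,X>-\beta]\ge\pi\Delta(x_0)\ge p\,k\,\frac{1+x_0}{x_0}\,\Delta(x_0).$$
By (9), the right side of (12) is nonnegative. This proves the inequality in the theorem, and (1) follows by scale invariance. □

### Theorem 3

*Proof.* Write $\delta=\delta(X)$. For any safe PSM $\rho$, induction on (1) gives
$$\rho(X)\le\rho(S_n/n)\le\mathbb P\{S_n\ge0\}.$$
Hence $1-\rho(X)\ge\delta$, and this applies in particular to $\rho_K$. It remains to prove $1-\rho_K(X)\le32\delta$. This is trivial if $\delta=0$ or $\delta\ge1/32$, so assume $0<\delta<1/32$. By Proposition 1(b), it suffices to show that
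$$A(r)\ge\Big(\frac1{8\delta}-2\Big)\,r\,\mathbb P\{X\le-r\}\qquad\text{for all }r>0.\tag{13}$$
Since $\delta$ is scale-invariant, we may take $r=2$.

Write $S_n=X_1+\dots+X_n$ and $S_0=0$. As $0<\mathbb P\{X<0\}<1$, the position is nonconstant, and the central limit theorem gives $\mathbb P\{0\le S_n<1\}\to0$. So there is a first $N\ge1$ with $\mathbb P\{S_N<1\}<\frac12$. Let $\tau$ be the smaller of $N$ and the first $n$ with $|S_n|\ge1$. Put
$$b=\mathbb P\{S_\tau\le-1\},\qquad d=\mathbb P\{-1<S_\tau<0\}.$$

For $1\le j\le N$, the increment $S_N-S_j$ is independent of the first $j$ steps. By the choice of $N$, it is below $1$ with probability at least $\frac12$. Therefore
$$\mathbb P\{S_\tau\le-1,\ S_N<0\}\ge b/2.$$
Also, $|S_\tau|<1$ forces $\tau=N$. These two facts give
$$\frac b2+d\le\mathbb P\{S_N<0\}\le\delta,\qquad\mathbb P\{S_\tau\ge1\}\ge\mathbb P\{S_N\ge1\}-\frac b2\ge\frac{1-b}2 .$$

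Let $T=\sum_{i\le\tau}\max\{-2,\min\{X_i,2\}\}$. Only the last step can be truncated, and $|S_{\tau-1}|<1$. Hence $T\ge1$ if $S_\tau\ge1$, $T=S_\tau$ if $|S_\tau|<1$, and $T\ge-3$ always. Wald's identity gives
$$A(2)\,E(\tau)=E(T)\ge\frac{1-b}2-3b-d\ge\frac12-7\delta.$$
A step $X_i\le-2$ with $i\le\tau$ must be the last one, and it forces $S_\tau\le-1$. Wald's identity for the number of such steps gives
$$\mathbb P\{X\le-2\}\,E(\tau)\le b\le2\delta.$$
Together these yield $A(2)\ge\big(\frac1{8\delta}-\frac74\big)\cdot2\,\mathbb P\{X\le-2\}$, which implies (13). □

### Theorem 4

*Proof.* Take $1<s<L$ and $\varepsilon=1/(2+2L)$. Let $X=\pm s$ with equal probabilities. Independently, let $Y=-L$ with probability $\varepsilon$, and $Y=1$ otherwise. Then $\rho_{\rm sym}(X)=\frac12$, and $\rho_{\rm CVaR}(Y)=\frac12$ by (2).

The sum $X+Y$ is nonnegative exactly when $X=s$ and $Y=1$. Since $\rho^*$ is a safe PSM,
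$$\frac{1+\varepsilon}2=\mathbb P\{X+Y<0\}\le\max\{1-\rho^*(X),\,1-\rho^*(Y)\}\le\frac C2.$$
Letting $L\downarrow1$ gives $C\ge5/4$. □

### Theorem 5

*Proof.* Fix $\alpha$. Let $\mathcal B$ be the set of $X\in\mathcal X$ such that, for every $\varepsilon>0$, some $Z\in\mathcal X$ has $\rho(Z)\ge\beta$ and $\mathbb P\{Z\ne X\}\le\varepsilon$. By safety, every member of $\mathcal B$ fails with probability at most $\alpha$.

We first show that $\mathcal B$ is convex. Given $X,Y\in\mathcal B$ and $\varepsilon>0$, choose corresponding positions $Z$ and $W$. If they are uncorrelated, put $Z'=Z$. Otherwise $W$ is nonconstant, so there is an event $G$ with $0<\mathbb P(G)\le\varepsilon$ on which $W-E(W)$ has the sign opposite to that of ${\rm Cov}(Z,W)$. For a suitable $M>0$, the position $Z'=Z+M\mathbf 1_G$ is then uncorrelated with $W$.

By monotonicity and (1), $\rho(\lambda Z'+(1-\lambda)W)\ge\beta$. This position differs from $\lambda X+(1-\lambda)Y$ with probability at most $3\varepsilon$. Hence $\mathcal B$ is convex.

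The rest is the usual averaging of rearrangements. Suppose that $\rho(X)\ge\beta$ but ${\rm CVaR}_\alpha(X)>0$. Let $Q$ be the quantile function of $X$. Since ${\rm CVaR}_\alpha(X)=-\frac1\alpha\int_0^\alpha Q$, there is $\gamma\in(\alpha,1)$ with $\int_0^\gamma Q<0$. Take $U$ uniform on $(0,1)$. For $j=1,\dots,n$, set
$$X_j=\begin{cases}Q\big((U+j\gamma/n)\bmod\gamma\big),&U<\gamma,\\Q(U),&U\ge\gamma.\end{cases}$$
Each $X_j$ has the law of $X$, so their average belongs to $\mathcal B$. On $\{U<\gamma\}$, that average is a Riemann sum of the monotone function $Q$, and it is within $2\|X\|_\infty/n$ of $\frac1\gamma\int_0^\gamma Q$. For large $n$ it therefore fails with probability at least $\gamma>\alpha$, a contradiction.

Thus $\rho(X)\ge\beta$ implies $\rho_{\rm CVaR}(X)\ge\beta$, for every $\beta\in(0,1)$. □
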